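\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}

\title[Optimal incentives and traffic bans]{Optimal incentives and traffic bans for electric vehicle adoption with multidimensional private information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the policymaker's side of the real options model of electric vehicle adoption due to Falbo, Ferrari, Rizzini and Schmeck. Drivers privately know their mileage, their cost of a traffic ban and their purchase cost. The policymaker may commit to any bounded ban intensity and to any scheme of contracts, deadlines or lotteries. We solve this multidimensional screening problem for a general, publicly observed fuel saving, in two classes of populations with positive and bounded mileage and ban costs. In class (A), demand has constant semi-elasticity, mileage and ban costs are affiliated, and pollution increases with them. In class (B), the traits may be arbitrarily dependent, but public funds carry no premium and pollution varies little across drivers. In both classes an anonymous posted incentive, together with bans that are never relaxed, is optimal among all mechanisms. In class (A) the solution is explicit, and for an Ornstein--Uhlenbeck saving the incentive is a nondecreasing function of the current saving alone.
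\end{abstract}

\maketitle

\section{Introduction}

Governments promote electric vehicles by paying part of their price and by restricting the circulation of fossil-fueled ones. The benefit of a switch depends on who makes it, since a car that is driven a lot pollutes a lot. Yet the authority that grants the incentive usually does not know how much the buyer drives, how much a traffic ban hurts her, or how little she would have accepted. Moreover, the buyer can wait, both for dearer fuel and for a better offer.

Falbo, Ferrari, Rizzini and Schmeck \cite{FFRS} model this decision as an optimal stopping problem. They find the optimal switching time of one driver under a constant incentive and a constant frequency of bans, and they show that mileage can move it in either direction. Their final question is how the two instruments should be combined, and they explore it by simulation over constant policies. A full answer requires an optimization over dynamic policies, against drivers who differ privately in several respects. This is a multidimensional screening problem. Even static problems of this kind are seldom solvable, and their solutions often involve lotteries or complicated menus (see \cite{RC,DDT}).

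\vspace{0.25cm}

\emph{Our work.} We keep the cost functional of \cite{FFRS} and make mileage, ban cost and purchase cost private. Any number of further restrictions, each with its own private cost, is allowed. The discount rate is common. The fuel saving per unit distance is public, and it need not be Markovian or continuous. We optimize over all ban processes of bounded intensity and all incentive compatible mechanisms.

Theorem \ref{main} shows that, for a class of populations that we call regular, this problem splits into static problems, one for each value of a nondecreasing index $\Xi$ of the fuel saving. The optimum is reached by an incentive that is posted to everybody and paid at purchase, and by bans that tighten with $\Xi$. Theorem \ref{classes} verifies regularity in two classes described by primitives. In the first, demand has constant semi-elasticity $\beta$, the vector $\theta$ of mileage and ban costs has any affiliated law $\pi$ with compact support in the open positive orthant, and the avoided damage $D(\theta)$ is any nondecreasing function. The optimal incentive is then the expected present value of the flow
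\[
\frac{\int D(\theta)\,e^{\beta\theta\cdot(\Xi_t,\lambda_t)}\,\pi(d\theta)}{\int e^{\beta\theta\cdot(\Xi_t,\lambda_t)}\,\pi(d\theta)}-\frac{\alpha}{\beta},
\]
where $\lambda_t$ is the optimal ban intensity and $\alpha$ measures the premium on public funds. Constant semi-elasticity means an unlimited pool of reluctant buyers, but for a bounded fuel saving the result also holds for large finite fleets (Proposition \ref{finite}). The second class allows finite fleets and arbitrary dependence among the traits, provided that $\alpha=0$ and the oscillation of $D$ is below an explicit bound.

The main condition in the definition of regularity is sharp in the following sense. Suppose that there are no bans, the saving is an Ornstein--Uhlenbeck process, and the static solutions are smooth and nested. If the condition fails at a level above the initial index, then some menu of contracts beats the posted policy (Proposition \ref{sharp}).

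\vspace{0.25cm}

\emph{Related literature.} A bilevel model for the choice of the incentive is studied in \cite{FPR}, and subsidy schedules for forward-looking adopters in \cite{LL}. Contracts for investment timing with one private cost parameter are designed in \cite{GW,WZ}. In \cite{KS}, time-dependent transfers implement barrier rules for a privately observed scalar diffusion. The closest recent dynamic result is \cite{DPTT}. It treats producers ordered by a scalar type, with an endogenous price that our model does not have, and reduces the regulator's problem to ordered multiple stopping, which is then solved numerically. As in that paper, we rely on the index theory of \cite{EK,BE} to pass from stopping times to a posted subsidy. Our drivers, however, have no exogenous order: the order in which they switch depends on the policy.

Several static ideas that we use are known. Pricing an externality at its average over marginal consumers is due to Diamond \cite{Di}; see also \cite{VW}. Solving one static problem for each increment is the demand profile method of \cite{Wi}, and the non-crossing condition that it needs is called nestedness in \cite{CMP}. The use of an additive taste parameter to simplify nonlinear pricing appears in \cite{AV,RS}. Our upper bound is a duality argument in the spirit of \cite{MM,RC,DDT}. Yang shows that wasteful instruments are useless under positive dependence when the productive allocation is one-dimensional \cite{Y1}, and gives elasticity conditions under which demand profile pricing is optimal among stochastic mechanisms \cite{Y2}. In our problem every coordinate of the allocation is productive, and the feasible allocations depend on the ban process, which is itself chosen. We are not aware of an earlier exact solution, over all mechanisms, of a real options subsidy problem with several continuously distributed private traits.

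\vspace{0.25cm}

Section \ref{sec:problem} states the problem and the main results. Section \ref{sec:OU} treats mean-reverting savings, Section \ref{sec:statics} gives comparative statics and policy implications, and Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Problem formulation and solution}\label{sec:problem}

\subsection{Problem formulation}

Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfy the usual conditions. The filtration is public and may include lotteries. Fix a discount rate $\rho>0$. We regard processes as random variables under the probability $\sP:=\mathbb P\otimes\rho e^{-\rho t}dt$, so that for a stopping time $\tau$ with values in $[0,\infty]$,
\[
\sE[Z;\,t\ge\tau]=\mathbb E\Big[\int_\tau^\infty\rho e^{-\rho t}Z_t\,dt\Big].
\]
The saving per unit distance from driving electric is a progressively measurable real process $X$ with $\sE|X|<\infty$. There are $n\ge0$ kinds of traffic restrictions, which we call bans. Their intensities form a progressively measurable process $\lambda$ with values in $\Lambda:=[0,\bar\lambda]^n$.

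A driver privately knows her mileage $\ell$, her ban costs $c\in\R^n$, and her purchase cost $I\in\R$, net of her taste for the vehicle. Under an incentive process $k$ she minimizes
\begin{equation}\label{cost}
\mathbb E\Big[\int_0^\tau e^{-\rho t}(\ell X_t+c\cdot\lambda_t)\,dt+e^{-\rho\tau}(I-k_\tau)\Big],
\end{equation}
where the last term is zero on $\{\tau=\infty\}$. For $n=1$ and constant $\lambda$ and $k$, this is the problem of \cite{FFRS}. Write $\theta=(\theta_0,\dots,\theta_n):=(\ell,c)$ and $j:=\rho I$. Her gain over never switching, multiplied by $\rho$, equals $\theta\cdot p-jq+T$, where
\begin{equation}\label{pq}
p:=\sE[(X,\lambda);\,t\ge\tau]\in\R^{n+1},\qquad q:=\sP(t\ge\tau),
\end{equation}
and $T$ is $\rho$ times the expected discounted payment that she receives.

The traits $\theta$ lie in a compact set $\Theta\subset(0,\infty)^{n+1}$. Vectors are ordered coordinatewise. We put $\underline\theta_i:=\min_\Theta\theta_i$ and fix $K>1$ such that $\theta'\le K\theta$ for all $\theta,\theta'\in\Theta$. The population is the possibly infinite measure
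\[
\nu(d\theta,dj)=f(\theta,j)\,\pi(d\theta)\,dj\quad\text{on }\Theta\times\R,
\]
where $\pi$ is a probability. We assume throughout that $f>0$, that $f$ and $f_j:=\partial f/\partial j$ are continuous, that $F(\theta,j):=\int_{-\infty}^jf(\theta,j')\,dj'$ is finite, and that for some $\beta>0$
\begin{equation}\label{standing}
|f_j|\le\beta f,\qquad \int\sE(\ell X-j)^+\,d\nu<\infty .
\end{equation}
By the first condition, the integral remains finite when a constant is added to $j$.

\begin{defn}
A \emph{mechanism} consists of a ban process $\lambda$ and, for each type $(\theta,j)$, a stopping time $\tau$ and a payment $T\in\R$. With $p,q$ as in \eqref{pq}, the functions $p,q,T$ of the type must be Borel. The gain $u:=\theta\cdot p-jq+T$ must be nonnegative, $u$ and $T$ must belong to $L^1(\nu)$, and
\begin{equation}\label{IC}
u(\theta',j')\ge u(\theta,j)+(\theta'-\theta)\cdot p(\theta,j)-(j'-j)\,q(\theta,j)
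\end{equation}
must hold for all pairs of types.
\end{defn}

Inequality \eqref{IC} says that no type gains by imitating another. It gives $q(\theta,j)\le u(\theta,j-1)$, so that $q\in L^1(\nu)$ by \eqref{standing}.

\begin{remark}
Drivers are individually negligible and learn nothing privately after time zero. The definition therefore covers posted incentives with any path dependence, deadlines, random withdrawals, lotteries, and binding contracts to switch later. Payments may be negative. Whenever our optimal incentive is nonnegative, it is also optimal for a policymaker who cannot tax purchases.
\end{remark}

A switch avoids the damage $D(\theta)$ per unit of time, where $D$ is Borel and locally bounded on $(0,\infty)^{n+1}$. The leading case is $D=d\ell$ with $d>0$. We write $\osc D:=\sup_\Theta D-\inf_\Theta D$. A unit of drivers' gain is worth $1-\alpha$ units of public funds, with $\alpha\in[0,1]$. The social flow cost of bans, evaluated as if nobody switched, is $C(\lambda)=\sum_{i=1}^nC_i(\lambda_i)$ with each $C_i$ continuous. The policymaker maximizes, over all mechanisms,
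\begin{equation}\label{welfare}
\cJ:=\int\big(Dq+(1-\alpha)u-T\big)\,d\nu-\sE[C(\lambda)] .
\end{equation}

\subsection{Problem solution}

The solution has a dynamic ingredient, which depends only on $X$, and a static one, which does not depend on $X$. For the first, let
\begin{equation}\label{h}
h(s):=\sup_\tau\sE[X-s;\,t\ge\tau],\qquad s\in\R .
\end{equation}
This is the value of switching for a driver whose break-even saving is $s$. Choose an optimal time $\tau_s$ for each rational $s$, and define the \emph{record index}
\[
\Xi_t:=\sup\{s\in\mathbb Q:\ \tau_s\le t\}.
\]
It is nondecreasing, and almost surely finite for $t>0$ (see Appendix \ref{appA}).

For the second, freeze $(X,\lambda)$ at $y\in\R^{n+1}$ and pay adopters a flow $\varkappa$. The types with $j\le\theta\cdot y+\varkappa$ switch, and the policymaker obtains
\[
\Phi(y,\varkappa):=\int_{\{j\le\theta\cdot y+\varkappa\}}\big(D(\theta)-\varkappa+(1-\alpha)(\theta\cdot y+\varkappa-j)\big)\,d\nu .
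\]
Given a function $\kappa$ of $y$, set
\[
z(\theta,y):=\theta\cdot y+\kappa(y),\qquad B(\theta,y):=\big(D(\theta)-\kappa(y)\big)f(\theta,z)-\alpha F(\theta,z).
\]
Then $\Phi_\varkappa(y,\kappa(y))=\int B\,d\pi$. We write $\partial_i$ for $\partial/\partial y_i$, $i=0,\dots,n$.

\begin{defn}\label{regular}
The population is \emph{regular} if there are $\epsilon>0$ and a bounded $\kappa\in C^1(\R^{n+1})$ with bounded gradient such that, for all $y$ and $i$:
\begin{itemize}
\item[(R1)] $\int B(\theta,y)\,\pi(d\theta)=0$;
\item[(R2)] $\partial_iz(\theta,y)\ge\epsilon$ for all $\theta\in\Theta$;
\item[(R3)] if $U:\R^{n+1}\to\R$ is convex and nonincreasing, and $-g$ is a Borel selection of its subgradients on $\Theta$, then
\[
\int U\,\partial_iB\,d\pi\le\int(\theta\cdot g)\,f(\theta,z)\,\partial_iz\,d\pi .
\]
\end{itemize}
\end{defn}

Condition (R1) is the static first-order condition, and (R2) says that the sets of adopters are nested. Condition (R3) concerns drivers who would switch at the same moment. The policymaker could separate them by giving some of them an inefficient switching rule. The left side is the gain from doing so, and the right side is the waste.

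For a regular population put
\[
w(y):=\Phi(y,\kappa(y)),\qquad v(s):=\max_{\lambda\in\Lambda}\{w(s,\lambda)-C(\lambda)\}.
\]

\begin{thm}\label{main}
Suppose that the population is regular. Then the problem defining $v(s)$ has a least maximizer $\lambda^*(s)$, which is nondecreasing in $s$. Let $\kappa^*(s):=\kappa(s,\lambda^*(s))$, and post
\begin{equation}\label{policy}
\lambda_t=\lambda^*(\Xi_t),\qquad k^*_t=\mathbb E\Big[\int_t^\infty e^{-\rho(t'-t)}\kappa^*(\Xi_{t'})\,dt'\,\Big|\,\mathcal F_t\Big].
\end{equation}

\emph{(a)} The driver of type $(\theta,j)$ minimizes \eqref{cost} at
\[
\tau^*=\inf\{t>0:\ \ell\,\Xi_t+c\cdot\lambda^*(\Xi_t)+\kappa^*(\Xi_t)\ge j\}.
\]
For $\nu$-almost every type this is the only optimal time.

\emph{(b)} The resulting mechanism maximizes \eqref{welfare} among all mechanisms, and the optimal value is $\sE[v(\Xi)]$.
\end{thm}

We call $\pi$ \emph{affiliated} if it has a density $\varpi$, with respect to a product of $\sigma$-finite measures, such that $\varpi(\theta\vee\theta')\varpi(\theta\wedge\theta')\ge\varpi(\theta)\varpi(\theta')$ (see \cite{MW}). Independent traits with arbitrary laws are affiliated, and so is every $\pi$ when $n=0$. Let
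\[
Z(y):=\int e^{\beta\theta\cdot y}\,\pi(d\theta),\qquad \pi_y(d\theta):=Z(y)^{-1}e^{\beta\theta\cdot y}\,\pi(d\theta).
\]

\begin{thm}\label{classes}
The population is regular in each of the following cases.

\emph{(A)} $f(\theta,j)=\beta e^{\beta j}$, $\pi$ is affiliated, and $D$ is nondecreasing. In this case
\begin{equation}\label{explicit}
\kappa(y)=\int D\,d\pi_y-\frac\alpha\beta,\qquad w(y)=\frac1\beta Z(y)e^{\beta\kappa(y)},
\end{equation}
and $\kappa$ is nondecreasing in every coordinate.

\emph{(B)} $\alpha=0$ and $\beta\osc D\le1/(K(K+1))$. In this case $\kappa(y)$ is the unique root $\varkappa$ of $\int(D(\theta)-\varkappa)f(\theta,\theta\cdot y+\varkappa)\,\pi(d\theta)=0$.
\end{thm}

In case (A), raising the static flow payment by one unit multiplies the number of adopters by $e^\beta$. This describes a market far from saturation. There is no restriction on the size of the externality or on $\alpha$, and $k^*\ge0$ whenever $\inf_\Theta D\ge\alpha/\beta$. For a bounded saving, the population need not be infinite.

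\begin{prop}\label{finite}
Assume \emph{(A)} and $X\le\bar x$ for a constant $\bar x$. There is $\bar j<\infty$ such that \eqref{policy} remains optimal among all mechanisms, with the same value, when $\nu$ is replaced by any finite measure that agrees with $\nu$ on $\{j\le\bar j\}$.
\end{prop}

Theorem \ref{main} is proved in Appendix \ref{appB}, and the last two results in Appendix \ref{appC}.

\section{A case study with mean-reverting savings}\label{sec:OU}

As in \cite{FFRS}, let
\begin{equation}\label{OU}
dX_t=(a-bX_t)\,dt+\sigma\,dW_t,\qquad X_0=x,
\end{equation}
where $b,\sigma>0$ and $W$ is an $\mathbb F$-Brownian motion. Put $M_t:=\max_{t'\le t}X_{t'}$. Let $\psi$ be the positive increasing fundamental solution of $\frac12\sigma^2\psi''+(a-bx)\psi'=\rho\psi$, and let $m'$ be the speed density. Theorem 2.4 and Section 3 of \cite{FFRS} show that \eqref{h} is solved by $\inf\{t\ge0:\gamma(X_t)\ge s\}$, where
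\[
\gamma(x):=\frac{\int_{-\infty}^x\xi\,\psi(\xi)m'(\xi)\,d\xi}{\int_{-\infty}^x\psi(\xi)m'(\xi)\,d\xi}=\frac ab+\frac{\rho}{\rho+b}\Big(x-\frac ab-\frac{\psi(x)}{\psi'(x)}\Big).
\]
The function $\gamma$ is a smooth bijection of $\R$ with $\gamma'>0$. Together with the Laplace transform of hitting times \cite[Appendix A]{FFRS}, this gives
\begin{equation}\label{law}
\Xi_t=\gamma(M_t),\qquad \sP(M>\xi)=\psi(x)/\psi(\xi)\quad\text{for }\xi\ge x .
\end{equation}
In case (A) the integral in \eqref{standing} is $\beta^{-1}\int\sE[e^{\beta\ell X}]\,d\pi$. It is finite because $X_t$ is Gaussian with bounded mean and variance.

\begin{prop}\label{markov}
Assume \emph{(A)} and \eqref{OU}. It is optimal among all mechanisms to set $\lambda_t=\lambda^*(\gamma(M_t))$ and to post the incentive $\hat k(X_t)$, where
\begin{equation}\label{khat}
\hat k(x):=\frac{\psi(x)}{\rho}\int_x^\infty\kappa^*(\gamma(\xi))\,\frac{\psi'(\xi)}{\psi(\xi)^2}\,d\xi .
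\end{equation}
The function $\hat k$ is nondecreasing. It is strictly increasing if $D=d\ell$ with $d>0$ and $\ell$ is not $\pi$-a.s.\ constant.
\end{prop}

\begin{proof}
By Theorems \ref{main} and \ref{classes}, $\kappa^*$ is nondecreasing. By \eqref{law} and the Markov property, $k_t^*$ is the right side of \eqref{khat} at $x=X_t$, with $\gamma(\xi)$ replaced by $\gamma(\xi\vee M_t)$. Hence $\hat k(X_t)\le k_t^*$, with equality when $X_t=M_t$. Each $\tau^*$ is the entrance time of $M$ into a half-line, so $X_{\tau^*}=M_{\tau^*}$. Thus $\tau^*$ remains optimal and receives the same payment.

A change of variable gives $\rho\hat k(x)=\int_0^1\kappa^*\big(\gamma(\psi^{-1}(\psi(x)/\omega))\big)\,d\omega$, which is nondecreasing in $x$. For $D=d\ell$ with nonconstant $\ell$, we have $\partial_0\kappa=\beta d\operatorname{Var}_{\pi_y}(\ell)>0$. Then $\kappa^*$ and $\hat k$ are strictly increasing.
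\end{proof}

The mean-reverting model also shows that (R3) cannot be weakened when $n=0$. Recall that $\gamma(x)$ can be made arbitrarily low by the choice of $x$.

\begin{prop}\label{sharp}
Let $n=0$, assume \eqref{OU}, and let $\mathcal F_0$ carry a uniform random variable. Suppose that a bounded $\kappa\in C^2(\R)$ with bounded derivative satisfies \emph{(R1)} and \emph{(R2)}. If \emph{(R3)} fails at some $y>\gamma(x)$, then some mechanism is strictly better than \eqref{policy}. This situation occurs for a population with two mileage classes and logistic purchase costs.
\end{prop}

The proof is in Appendix \ref{appD}.

\section{Comparative statics and environmental policy implications}\label{sec:statics}

We assume (A) throughout this section.

\subsection{Timing of traffic bans}

\begin{prop}
Assume \eqref{OU} and $n=1$, and let $C$ be concave with $C(\bar\lambda)>C(0)$. There is $x^\sharp\in\R$ such that the optimal ban intensity in \eqref{policy} is $\bar\lambda\mathbf 1_{\{M_t>x^\sharp\}}$. The number $\gamma(x^\sharp)$ is the largest root $s$ of
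\[
w(s,\bar\lambda)-w(s,0)=C(\bar\lambda)-C(0).
\]
\end{prop}

\begin{proof}
All second derivatives of $w$ are nonnegative by \eqref{second} below. Hence $w(s,\cdot)-C$ is convex, and its least maximizer is $0$ or $\bar\lambda$. The left side of the equation is continuous and nondecreasing in $s$. By \eqref{explicit} it tends to $0$ as $s\to-\infty$. It is at least $(e^{\beta\underline\theta_1\bar\lambda}-1)w(s,0)$, so it tends to infinity as $s\to\infty$.
\end{proof}

\subsection{The loss from a constant incentive}

\begin{prop}
Let $D=d\ell$ with $d>0$, and let $\ell$ not be $\pi$-a.s.\ constant. Under \eqref{OU}, no constant pair $(\lambda,k)$ is optimal. Moreover, for $n=0$ and every integer $N\ge1$, there are $d$ and a bounded deterministic $X$ for which every constant incentive yields at most $2/N$ of the optimal value.
\end{prop}

\begin{proof}
Step 2 of Appendix \ref{appB} applies to constant policies and gives them the value $\sE[\Phi((\Xi,\lambda),\rho k)]-C(\lambda)$. Integration in $j$ yields
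\[
\Phi(y,\varkappa)=w(y)\,e^{\Delta}(1-\Delta),\qquad \Delta:=\beta(\varkappa-\kappa(y)).
\]
We have $e^\Delta(1-\Delta)<1$ unless $\Delta=0$. Under \eqref{OU}, $\kappa(\Xi,\lambda)$ is not constant, and the first claim follows.

For the second, fix $s_1<\dots<s_N$. The gaps between the numbers $\kappa(s_i)$ are positive multiples of $d$. For large $d$ and any $\varkappa$, at most one of the $N$ factors $e^\Delta(1-\Delta)$ therefore exceeds $1/N$. Let $X$ be the nondecreasing step function with $\sP(X=s_i)$ proportional to $1/w(s_i)$. Then $\Xi=X$ almost everywhere, and the ratio of the two values is the average of the $N$ factors.
\end{proof}

\subsection{Volatility}

Volatility raises an individual driver's switching threshold \cite[Proposition 4.1]{FFRS}. It does not hurt the policymaker.

\begin{prop}
Under \eqref{OU}, the optimal value is nondecreasing in $\sigma$.
\end{prop}

\begin{proof}
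The process $X$ is affine in $\sigma$, so $h(s)$ is convex in $\sigma\ge0$. At $\sigma=0$ a deterministic time is optimal, and its payoff does not depend on $\sigma$. Thus $h(s)$ is minimal at $\sigma=0$, and hence nondecreasing in $\sigma$. The function $v$ is convex, nondecreasing and bounded below by \eqref{explicit} and \eqref{second}. Lemma \ref{index}(i) then gives $\sE[v(\Xi)]=v(-\infty)+\int h(s)\,v''(ds)$.
\end{proof}

\vspace{0.25cm}

\emph{Policymaker implications.} One might expect the incentive to be cut when fuel becomes dear or bans become strict, since drivers then need less encouragement. Under (A) the optimal flow $\kappa$ never falls in either case. Both changes shift the marginal buyers toward heavier polluters, whose switch is worth more. Bans come late, because tightening them achieves more when more drivers respond to them and escape them. For given bans, a higher premium on public funds lowers the level of the incentive and leaves its shape unchanged. Finally, the policymaker gains nothing from deadlines, from random withdrawals, or from asking drivers to declare their mileage.

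\section{Conclusions}\label{sec:concl}

We have solved the policy problem raised in \cite{FFRS} for regular populations, and in particular for the classes (A) and (B). Although drivers differ in several private traits, one posted incentive and one ban schedule attain the optimum over all mechanisms.

We have not solved the problem for every population, and Proposition \ref{sharp} shows that the policy \eqref{policy} can be beaten outside the regular class. The monotonicity of the incentive is proved only under (A). The model also assumes commitment, a common discount rate, an exogenous fuel saving, and an avoided damage that does not depend on the bans. A fleet that approaches saturation while public funds are costly is the main case left open.

\appendix

\section{Facts on the record index}\label{appA}

The following lemma is a form of known results on Gittins indices \cite{EK,BE}. We include a proof because $X$ is only progressively measurable. We use one classical fact: a continuous adapted reward on a compact time interval, whose absolute value has an integrable supremum, admits an optimal stopping time \cite[Theorem 2.2]{PS}. Applied on $[0,\infty]$ to $-\int_0^t\rho e^{-\rho t'}(X_{t'}-s)\,dt'$, it provides the times $\tau_s$.

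\begin{lemma}\label{index}
The process $\Xi$ is $\sP$-integrable, and:
\begin{itemize}
\item[(i)] $h(s)=\sE(\Xi-s)^+$ for all $s$, and $\tau_s^+:=\inf\{t:\Xi_t>s\}$ attains \eqref{h};
\item[(ii)] $\sE[X\,|\,\Xi]=\Xi$;
\item[(iii)] $\sE[X;\,t\ge\tau]\le\sE[\Xi;\,t\ge\tau]$ for every stopping time $\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $J_s(\tau):=\sE[X-s;\,t\ge\tau]$. For rational $s<s'$,
\[
J_s(\tau_s\wedge\tau_{s'})+J_{s'}(\tau_s\vee\tau_{s'})=h(s)+h(s')+(s'-s)\,\sP(\tau_{s'}\le t<\tau_s).
\]
Hence $\tau_s\le\tau_{s'}$ almost surely. For real $s$, the set $\{\Xi>s\}$ is therefore the increasing union of the sets $\{t\ge\tau_{s'}\}$ as rational $s'>s$ decrease to $s$. Since $h$ is $1$-Lipschitz,
\begin{equation}\label{hs}
h(s)=\sE[X-s;\,\Xi>s]=J_s(\tau^+_s).
\end{equation}
Thus $-\sP(\Xi>s)$ is a subgradient of the convex function $h$ at $s$. Also $0\le h(s)\le\sE(X-s)^+\to0$ as $s\to\infty$. Integration gives (i).

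Next, $\sE[\Xi\vee s]=h(s)+s\ge\sE X$ for all $s$, so $\Xi$ is integrable. By (i) and \eqref{hs}, $\sE[X-\Xi;\,\Xi>s]=0$ for all $s$, which gives (ii).

For $s<s'$, compare $\tau_{s'}^+$ with $(\tau\vee\tau_s^+)\wedge\tau_{s'}^+$ in $J_{s'}$. This yields
\[
\sE[X-s';\ t\ge\tau,\ s<\Xi\le s']\le0 .
\]
Sum over the cells of a uniform grid on $\R$ and let the mesh tend to zero to obtain (iii).
\end{proof}

\section{Proof of Theorem \ref{main}}\label{appB}

\begin{proof}
Steps 1 and 2 compute the value of the posted policy. Steps 3 to 5 show that no mechanism does better. The functions $f$ and $F$ are evaluated at $(\theta,z)$.

\vspace{0.25cm}

\emph{Step 1.} Jensen's inequality and \eqref{standing} show that $\int(j_0-j)^+d\nu<\infty$ for every $j_0$. Hence $\Phi$ is finite and can be differentiated under the integral with respect to $\pi$. By (R1),
\[
\partial_iw=\int\theta_i\big((D-\kappa)f+(1-\alpha)F\big)\,d\pi=\int\theta_i(B+F)\,d\pi .
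\]
Condition (R3) with $U(\theta)=-\theta_i$ gives, for all $i$ and $i'$,
\begin{equation}\label{second}
\partial_{i'}\partial_iw=\int\theta_i\big(\partial_{i'}B+f\,\partial_{i'}z\big)\,d\pi\ge0 .
\end{equation}
Since $C$ is additive, $w(s,\lambda)-C(\lambda)$ is continuous and supermodular on $\R\times\Lambda$. By Topkis' theorem \cite{To}, such a function has a least maximizer in $\lambda$, and this maximizer is nondecreasing in $s$.

\vspace{0.25cm}

\emph{Step 2.} By Step 1 and (R2), $\zeta(\theta,s):=z(\theta,(s,\lambda^*(s)))$ is increasing in $s$. Take the right-continuous version of $k^*$. Optional sampling gives $\rho\,\mathbb E[e^{-\rho\tau}k^*_\tau]=\sE[\kappa^*(\Xi);\,t\ge\tau]$. By Lemma \ref{index}(iii), the gain of type $(\theta,j)$ from any $\tau$ is at most
\[
\sE[\zeta(\theta,\Xi)-j;\,t\ge\tau]\le\sE(\zeta(\theta,\Xi)-j)^+ .
\]
Up to a null set, $\{t\ge\tau^*\}=\{\zeta(\theta,\Xi)\ge j\}$. By Lemma \ref{index}(ii), $\tau^*$ attains the last bound. For each $\theta$, we have $\sP(\zeta(\theta,\Xi)=j)=0$ for all but countably many $j$, and then equality forces $\tau=\tau^*$. This proves (a).

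The resulting gain $u$ is nonnegative and satisfies \eqref{IC}. By Lemma \ref{index}(ii) and Jensen's inequality, $u\le\sE(\ell X+j_0-j)^+$ for a constant $j_0$. Hence $u$ and $q$ are integrable, and so is $T$, because $|T|\le q\sup|\kappa|$. We thus have a mechanism. Fubini's theorem gives its value as
\[
\sE\big[w(\Xi,\lambda^*(\Xi))-C(\lambda^*(\Xi))\big]=\sE[v(\Xi)].
\]

\vspace{0.25cm}

\emph{Step 3.} Fix an arbitrary mechanism, with ban process $\lambda$. We construct a benchmark in which the bans are rearranged so as to increase with $\Xi$.

Let $Y_0,\dots,Y_n$ be the quantile functions, under $\sP$, of $\Xi$ and of the coordinates of $\lambda$. We view them as random variables on $(0,1)$, with Lebesgue probability $P$ and expectation $E$. The range of $Y=(Y_0,\dots,Y_n)$ is totally ordered. Each $Y_i$ is therefore a nondecreasing $1$-Lipschitz function of $R:=\sum_iY_i$. Extend these functions by continuity to the closure of the range of $R$, and linearly across its gaps. Beyond its ends, extend them by moving only coordinate $0$. We obtain a Lipschitz curve $y:\R\to\R\times\Lambda$ such that
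\[
Y=y(R),\qquad \sum_iy_i(r)=r,\qquad \dot y_i\ge0\ \text{ a.e.},
\]
where a dot denotes differentiation in $r$. From now on $\kappa$, $z$ and $B$ are evaluated along this curve. By (R2), $\dot z\ge\epsilon$, so $r\mapsto z(\theta,r)$ is a bi-Lipschitz bijection of $\R$. We use $(\theta,r)$ as coordinates for the type $(\theta,z(\theta,r))$. In these coordinates $d\nu=f\dot z\,d\pi\,dr$.

Define
\[
u^\circ:=E\big(z(\theta,R)-z(\theta,r)\big)^+,\qquad q^\circ:=P(R>r),\qquad T^\circ:=E[\kappa(Y);\,R>r].
\]
As in Step 2, these functions are $\nu$-integrable. Let $S:=Dq+(1-\alpha)u-T$, and define $S^\circ$ in the same way from $u^\circ,q^\circ,T^\circ$. Fubini's theorem gives $\int S^\circ d\nu=E[w(Y)]$. Since $C$ is additive, $\sE[C(\lambda)]=E[C(Y_1,\dots,Y_n)]$. Therefore
\begin{equation}\label{reduction}
\cJ\le\sE[v(\Xi)]+\int(S-S^\circ)\,d\nu ,
\end{equation}
with equality when $n=0$.

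\vspace{0.25cm}

\emph{Step 4.} Put $\bar h_i(r):=E(Y_i-y_i(r))^+=E[Y_i-y_i(r);\,R>r]$, and
\[
g:=\bar h(r)-p+y(r)\,q\in\R^{n+1},\qquad U:=u-u^\circ .
\]
We have $g\ge0$. Indeed, $p_0-y_0q\le h(y_0)=\bar h_0$ by Lemma \ref{index}(i), and $p_i-y_iq\le\sE(\lambda_i-y_i)^+=\bar h_i$ for $i\ge1$. Substituting $j=\theta\cdot y+\kappa$ gives
\begin{equation}\label{uT}
u-T=\theta\cdot(\bar h-g)-\kappa q,\qquad u^\circ-T^\circ=\theta\cdot\bar h-\kappa q^\circ ,
\end{equation}
and hence
\begin{equation}\label{SS}
S-S^\circ=-\theta\cdot g+(D-\kappa)(q-q^\circ)-\alpha U .
\end{equation}

Now fix $r$. By \eqref{uT}, $u^\circ$ is affine in $\theta$ with gradient $\bar h(r)$. Apply \eqref{IC} to the types with coordinates $(\theta,r)$ and $(\theta',r)$, for which $j'-j=(\theta'-\theta)\cdot y(r)$. We obtain
\[
U(\theta',r)\ge U(\theta,r)-(\theta'-\theta)\cdot g(\theta,r),\qquad \theta,\theta'\in\Theta .
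\]
The function $g(\cdot,r)$ is bounded and nonnegative. The supremum of the right side over $\theta\in\Theta$ therefore extends $U(\cdot,r)$ to a finite, convex, nonincreasing function on $\R^{n+1}$, with subgradient $-g(\theta,r)$ at each $\theta\in\Theta$. Multiply (R3) by $\dot y_i(r)\ge0$ and sum over $i$. For almost every $r$,
\begin{equation}\label{slice}
\int\big(U\dot B-(\theta\cdot g)f\dot z\big)\,d\pi\le0 .
\end{equation}

\vspace{0.25cm}

\emph{Step 5.} By \eqref{IC}, $u$ is convex and $1$-Lipschitz in $j$, with derivative $-q$ almost everywhere. The same holds for $u^\circ$ and $q^\circ$. Hence $\dot U=-(q-q^\circ)\dot z$. Put $H:=(D-\kappa)fU$. Since $(D-\kappa)f=B+\alpha F$,
\begin{equation}\label{Hdot}
\dot H=U(\dot B+\alpha f\dot z)-(D-\kappa)(q-q^\circ)f\dot z .
\end{equation}
Together with \eqref{SS}, this gives
\begin{equation}\label{local}
(S-S^\circ)f\dot z=U\dot B-(\theta\cdot g)f\dot z-\dot H .
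\end{equation}
Both $f$ and $|\dot B|$ are bounded by a constant times $f\dot z$, and $U,q,q^\circ\in L^1(\nu)$. Thus $U\dot B$, $H$ and, by \eqref{Hdot}, $\dot H$ are integrable for $d\pi\,dr$. For $\pi$-almost every $\theta$, the function $H(\theta,\cdot)$ is then locally Lipschitz and integrable with integrable derivative, so $\int_\R\dot H\,dr=0$. Consequently,
\begin{equation}\label{identity}
\int(S-S^\circ)\,d\nu=\int_\R\int_\Theta\big(U\dot B-(\theta\cdot g)f\dot z\big)\,d\pi\,dr .
\end{equation}
This identity does not use (R3). Combined with \eqref{slice} and \eqref{reduction}, it gives $\cJ\le\sE[v(\Xi)]$, which proves (b).
\end{proof}

\section{Proofs of Theorem \ref{classes} and Proposition \ref{finite}}\label{appC}

Let $U$ and $g$ be as in (R3). Then $g\ge0$, and $U(\theta')\ge U(\theta)-(K-1)\,\theta\cdot g(\theta)$ for all $\theta,\theta'\in\Theta$. Hence
\begin{equation}\label{poincare}
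0\le U(\theta)-\min_\Theta U\le(K-1)\,\theta\cdot g(\theta),\qquad\theta\in\Theta .
\end{equation}
Moreover, (R1) implies $\int\partial_iB\,d\pi=0$. A constant may therefore be subtracted from $U$ in (R3).

\begin{proof}[Proof of Theorem \ref{classes}]
\emph{Case (A).} We use the FKG inequality: under an affiliated probability, any two bounded nondecreasing Borel functions have nonnegative covariance \cite{KR,MW}. Multiplying a density by positive functions of single coordinates preserves affiliation. So $\pi_y$ is affiliated, and so is the probability $\pi_y^i$ proportional to $\theta_i\,\pi_y(d\theta)$. We write $E_y,\Cov_y$ and $E_y^i,\Cov_y^i$ for their means and covariances.

Take $\kappa$ as in \eqref{explicit}, and set $\tilde D:=D-E_yD$ and $\tilde U:=U-E_yU$. Since $F=f/\beta$, we have $B=\tilde Df$. The measure $f(\theta,z)\,\pi(d\theta)$ is a multiple of $\pi_y$, so (R1) holds. The derivative $\partial_i\kappa=\beta\Cov_y(D,\theta_i)$ is bounded and nonnegative, so (R2) holds with $\epsilon=\min_i\underline\theta_i$. Next,
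\[
\partial_iB=f\,\big(\beta\tilde D(\theta_i+\partial_i\kappa)-\partial_i\kappa\big).
\]
Thus $\int U\partial_iB\,d\pi=\int\tilde U\partial_iB\,d\pi$ is a positive multiple of
\[
E_y[\tilde U\tilde D\,\theta_i]+\partial_i\kappa\,\Cov_y(U,D).
\]
The second term is nonpositive by the FKG inequality. The first equals
\[
E_y[\theta_i]\,\Big(\Cov^i_y(U,D)+E^i_y[\tilde U]\,E^i_y[\tilde D]\Big).
\]
Three more applications of the FKG inequality give $\Cov^i_y(U,D)\le0$ and
\[
E^i_y[\tilde U]=\frac{\Cov_y(U,\theta_i)}{E_y[\theta_i]}\le0\le\frac{\Cov_y(D,\theta_i)}{E_y[\theta_i]}=E^i_y[\tilde D].
\]
We conclude that
\begin{equation}\label{strong}
\int U\,\partial_iB\,d\pi\le0 ,
\end{equation}
which implies (R3). The formula for $w$ follows by integration in $j$.

\vspace{0.25cm}

\emph{Case (B).} Let $\delta:=\beta\osc D<1$. The function $\Phi_\varkappa(y,\varkappa)=\int(D-\varkappa)f(\theta,\theta\cdot y+\varkappa)\,d\pi$ is positive for $\varkappa<\inf_\Theta D$ and negative for $\varkappa>\sup_\Theta D$. Between these values its derivative in $\varkappa$ is at most $-(1-\delta)\int f\,d\pi<0$. It therefore has a unique root $\kappa(y)$, which is bounded, and is $C^1$ by the implicit function theorem. This gives (R1). We have
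\begin{equation}\label{dB}
\partial_iB=(D-\kappa)f_j\,\partial_iz-f\,\partial_i\kappa .
\end{equation}
Integrating with respect to $\pi$ gives $|\partial_i\kappa|\le\delta(K\underline\theta_i+|\partial_i\kappa|)$. Since $\delta\le1/(K(K+1))$,
\[
|\partial_i\kappa|\le\frac{K}{K^2+K-1}\,\underline\theta_i,\qquad \partial_iz\ge\frac{K^2-1}{K^2+K-1}\,\underline\theta_i>0 .
\]
This proves (R2), and also $|\partial_i\kappa|\le K\,\partial_iz/(K^2-1)$. By \eqref{dB},
\[
(K-1)\,|\partial_iB|\le\Big((K-1)\delta+\frac K{K+1}\Big)f\,\partial_iz\le f\,\partial_iz .
\]
Condition (R3) now follows from \eqref{poincare}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{finite}]
Let $A:=\sup_{\theta\in\Theta,\,y}|D(\theta)-\kappa(y)|$, and set
\[
r_0:=\bar x+n\bar\lambda+2A/\underline\theta_0,\qquad L:=1+2(K-1)\osc D/\epsilon,\qquad r_1:=r_0+L .
\]
Choose $\bar j$ larger than $z(\theta,(r_1,\bar\lambda,\dots,\bar\lambda))$ for all $\theta\in\Theta$, and call the new population $\nu'$. By Lemma \ref{index}(ii), $\Xi\le\bar x$. Under \eqref{policy} no type with $j>\bar j$ switches, so this policy still has the value $\sE[v(\Xi)]$.

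Take any mechanism for $\nu'$ and use the notation of Appendix \ref{appB}. Types with $r\le r_1$ have $j\le\bar j$. Since $R\le\bar x+n\bar\lambda$, the quantities $\bar h,u^\circ,q^\circ,S^\circ$ vanish for $r\ge r_0$. In particular \eqref{reduction} holds with $\nu'$. For $r\ge r_0$ we also have $U=u\ge0$ and $g_0\ge(y_0(r)-\bar x)q\ge2Aq/\underline\theta_0$. Then \eqref{SS} gives $S-S^\circ\le-\frac12\theta\cdot g\le0$.

Let $\chi(r)$ equal $1$ for $r\le r_0$ and decrease linearly to $0$ at $r_1$. Drop the types with $r>r_1$, use \eqref{local}, and integrate by parts as in Step 5:
\begin{align*}
\int(S-S^\circ)\,d\nu'&\le\int_{-\infty}^{r_1}\!\int\Big(\chi\,(S-S^\circ)-\frac{1-\chi}2\,\theta\cdot g\Big)f\dot z\,d\pi\,dr\\
&=\int_{-\infty}^{r_1}\!\int\Big(\chi\,U\dot B-\frac{1+\chi}2(\theta\cdot g)f\dot z+\dot\chi H\Big)\,d\pi\,dr .
\end{align*}
The first term has a nonpositive $\pi$-integral by \eqref{strong}. On $(r_0,r_1)$ we have $H=U(B+\alpha F)\ge UB$ and $|B|\le f\osc D$. By (R1) and \eqref{poincare},
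\[
\int\dot\chi H\,d\pi\le\frac{(K-1)\osc D}{L}\int(\theta\cdot g)f\,d\pi\le\frac12\int(\theta\cdot g)f\dot z\,d\pi .
\]
Hence $\int(S-S^\circ)\,d\nu'\le0$.
\end{proof}

\section{Proof of Proposition \ref{sharp}}\label{appD}

\begin{proof}
Here $\theta=\ell$, and we write $s$ for both $y$ and $r$. Step 2 of Appendix \ref{appB} and the identity \eqref{identity} hold without (R3). The posted policy has the value $\sE[w(\Xi)]$ and gives drivers the gain $u^\circ$.

\vspace{0.25cm}

\emph{Step 1.} Let $(U,g)$ violate (R3) at $s_0>\gamma(x)$. The violation persists when $-g$ is replaced by the right derivative $U'_+$, since this can only lower $g$. Average $U(\ell+\cdot)$ against a smooth probability density on $(0,\delta)$, and add $\delta e^{-\ell}$. As $\delta\downarrow0$, the resulting functions and their derivatives converge boundedly on $\Theta$ to $U$ and $U'_+$. We thus find a smooth $\varphi$ with $\varphi'<0<\varphi''$ such that
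\begin{equation}\label{violation}
\int\big(\varphi\dot B+\ell\varphi'f\dot z\big)\,d\pi>0
\end{equation}
at $s_0$. By continuity, \eqref{violation} holds on a compact interval $\mathcal N\subset(\gamma(x),\infty)$ around $s_0$. Let $\chi\not\equiv0$ be smooth with support in the interior of $\mathcal N$.

\vspace{0.25cm}

\emph{Step 2.} On the strip $[\min\Theta,\max\Theta]\times\R$, the equation $j=\ell s+\kappa(s)$ defines a $C^2$ function $s(\ell,j)$, by (R2). Put $G(s):=\sP(\Xi>s)$. By \eqref{law}, $G$ is smooth with $G'<0$ near $\mathcal N$. There, $\nabla u^\circ=(h(s)+sG(s),-G(s))$ in the variables $(\ell,j)$. For small $\eta>0$ let
\[
u:=u^\circ+\eta\,\chi(s)^2\varphi(\ell).
\]
At a point with $s\in\mathcal N$, the Hessian of $u$ in the basis $(1,s),(0,1)$ is
\[
\begin{pmatrix}\eta\chi^2\varphi''&O(\eta|\chi|)\\[2pt] O(\eta|\chi|)&-G'(s)/(\ell+\kappa'(s))+O(\eta)\end{pmatrix},
\]
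with uniform error terms. For small $\eta$ it is positive semidefinite. Thus $u$ is locally convex on the strip, hence convex. It is also nonnegative for small $\eta$, since $u^\circ>0$ on the compact set $\{s\in\mathcal N\}$. On that set define $(p,-q):=\nabla u$ and $T:=u-\ell p+jq$. Elsewhere keep the outcome of the posted policy. Then \eqref{IC} holds.

\vspace{0.25cm}

\emph{Step 3.} We check that each new pair $(p,q)$ comes from a stopping time. We have
\[
q=G(s)+O(\eta|\chi|),\qquad p-sq=h(s)+\eta\chi^2\varphi' .
\]
Choose $s'=s+O(\eta|\chi|)$ with $G(s')=q$. The time $\tau^+_{s'}$ yields the pair $(p^+,q)$ with $p^+=h(s')+s'q$. Since $h'=-G$, Taylor's formula gives $p^+-sq=h(s)+O(\eta^2\chi^2)$. As $\varphi'<0$, we get $0\le p^+-p=O(\eta)$ for small $\eta$.

The deterministic time $t_q$ with $e^{-\rho t_q}=q$ yields a pair $(p^-,q)$. Since $\sP(\Xi>s',\,t<t_q)>0$, Lemma \ref{index} gives
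\[
p^--s'q\le\sE[\Xi-s';\,t\ge t_q]<h(s'),
\]
so $p^-<p^+$. By continuity the gap is uniform for $s'$ near $\mathcal N$. Hence $p\in[p^-,p^+]$ for small $\eta$, and a lottery between the two times yields $(p,q)$.

We have built a mechanism with $U=\eta\chi^2\varphi$ and $g=-\eta\chi^2\varphi'$. By the equality case of \eqref{reduction}, together with \eqref{identity} and \eqref{violation}, its value exceeds $\sE[w(\Xi)]$.

\vspace{0.25cm}

\emph{Step 4.} For the example take $\alpha=0$, $\Theta=\{1,5\}$, $D=\ell/10$ and $f(\ell,j)=e^{-j}/(1+e^{-j})^2$. Then $f_j/f=-\tanh(j/2)$, so we may take $\beta=1$, and $\beta\osc D=0.4<1$. As in case (B), condition (R1) defines a bounded smooth $\kappa$.

Let $\omega_1,\omega_5$ be the weights of the probability proportional to $f(\ell,z)\,\pi(d\ell)$. Then $D(1)-\kappa=-0.4\,\omega_5$ and $D(5)-\kappa=0.4\,\omega_1$. Integrating \eqref{dB} gives
\[
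|\kappa'|\le0.4\,\omega_1\omega_5\,(6+2|\kappa'|)\le0.1\,(6+2|\kappa'|).
\]
So $|\kappa'|\le3/4$, and (R2) holds. Now test (R3) at $s=2$ with $U=(5-\ell)^+$, $g(1)=1$ and $g(5)=0$. It requires $4\dot B\le f\dot z$ at $\ell=1$. As $\pi(\{1\})\downarrow0$ we have $\kappa(2)\to1/2$ and $\kappa'(2)\to0$. By \eqref{dB},
\[
\frac{4\dot B}{f\dot z}\to1.6\tanh(5/4)>1 .
\]
Thus (R3) fails for small positive $\pi(\{1\})$, and it suffices to choose $x$ with $\gamma(x)<2$.
\end{proof}

\end{document}
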